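\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Near-best rational interpolation]{Near-best rational interpolation\\ with free poles on a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 41A20; Secondary 30E10, 41A21, 65F60}

\keywords{function of a matrix, rational interpolation, multipoint Pad\'e approximant, best approximation, numerical range}


\begin{abstract}
Let $K\subset\mathbb C$ be a compact convex set with nonempty interior, $f$ be continuous on $K$ and analytic inside, $n\le m+1$, and $E_{mn}(f)$ be the error of the best uniform approximation of $f$ on $K$ by rational functions of type $(m,n)$. It is proved that for any $\varepsilon>0$ there exists a rational function $r$ of type $(m,n)$ without poles in $K$ that interpolates $f$ at $m+n+1$ points of $K$ (depending on $f$ and possibly repeated) and satisfies
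\begin{equation*}
\max_K|f-r|\le3E_{mn}(f)+\varepsilon,\qquad
\norm{f(A)-r(A)}\le4E_{mn}(f)+\varepsilon
\end{equation*}
in the spectral norm for all matrices $A$ with numerical range in $K$. For a disk, $3$ can be replaced by $2$. For a segment, with interpolation understood in the linearized (Pad\'e) sense, the sharp constant is $2$, and no constant exists if $n\ge m+3$. If a set with interior and the function are symmetric with respect to the real axis, the first estimate can be achieved with real coefficients. The proof of the existence of the points is not constructive.
\end{abstract}

\maketitle

\section*{Introduction}
To compute a function $f$ of a large matrix $A$, one substitutes $A$ into a polynomial or a rational function $r$ close to $f$~\cite{Higham}. The simplest source of such $r$ is interpolation. Kurbatov and Kurbatova~\cite{KK}, extending a result of Mathias~\cite{Mathias}, bounded $\norm{f(A)-r(A)}$ for an interpolation polynomial with given points and suggested using the bound to choose the polynomial optimally. Rational interpolants were treated in~\cite{FKK}.

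Here we ask what an optimal choice of the points can achieve. A rational function of type $(m,n)$ whose poles are not prescribed is determined by $m+n+1$ points of interpolation. We compare such interpolants with the best approximation, whose uniform error on a set $K$ is denoted by $E_{mn}(f)$. Let $K$ be compact and convex with nonempty interior, $f$ be continuous on $K$ and analytic inside, $n\le m+1$, and $\varepsilon>0$. We prove (Theorem~\ref{t:main} and Corollary~\ref{c:W}) that the points can be chosen in $K$ so that the interpolant $r$ exists, has no poles in $K$, and
\begin{equation*}
\max_K|f-r|\le3E_{mn}(f)+\varepsilon,\qquad
\norm{f(A)-r(A)}\le4E_{mn}(f)+\varepsilon
\end{equation*}
for all matrices $A$ with numerical range in $K$. The type is the same on both sides, and the constants are independent of $f$, $K$, $m$, $n$, and the size of~$A$. The points must depend on $f$. For example, by Faber's theorem, polynomial interpolation at fixed points of a segment loses a factor of order at least $\log m$ for some functions~\cite{ATAP}.

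For a real function on a segment, the alternation theorem implies that the best real approximation is a multipoint Pad\'e approximant~\cite{ATAP}. By a theorem of Levin~\cite{Levin86}, its error is at most $2E_{mn}(f)$ if $n\le m+1$. The factor $2$ is also known for the unitary best approximation of $e^{i\omega x}$ on a segment~\cite{Jawecki}. For general complex functions there is no alternation, and rational interpolants may have spurious poles and diverge, even if $f$ is entire~\cite{Lub83,Lub18}. On a disk, the best approximation of type $(n,n)$ in the $L_2$-norm interpolates at $2n+1$ points~\cite{Levin69}, but this relies on the symmetry of the disk and concerns another norm. Trefethen~\cite{Tref26} explains the importance of having $2n+1$ rather than $n+1$ points of interpolation and notes that for best uniform approximations no general result of this kind appears to be known. Our theorem does not count the points for the best approximation itself. On a convex set with interior, it provides all $2n+1$ of them at the price of an absolute factor.

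The same argument compares real and complex coefficients. On a disk, complex coefficients can give a strictly better approximation of a real function~\cite{GT-JAT}; the size of this gain was studied in~\cite{GT-BAMS,TG}. Corollary~\ref{c:real} shows that for $n\le m+1$ the gain is at most $3$ on every symmetric convex set with interior and at most $2$ on a symmetric disk. We know of no earlier bound for such sets that covers all these types.

The proof combines two ideas. The first is the standard analysis of the Arnoldi method through interpolation at Ritz values~\cite{BR,Saad}, which for a segment goes back to Erd\H os and Tur\'an~\cite{ET}. Together with the recently proved Crouzeix inequality~\cite{Jin,LS}, it bounds a weighted mean square of the error. The second is topological: the Borsuk--Ulam theorem allows us to choose the weight and the denominator simultaneously so that the mean square bound becomes uniform.

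Section~\ref{s:estimate} contains the main theorem and its proof, Section~\ref{s:cor} contains its consequences, and Section~\ref{s:sharp} deals with the sharpness of the constants and of the assumptions.

\section{The estimate}\label{s:estimate}
Let $K\subset\mathbb C$ be a compact convex set containing more than one point. Either its interior $\Int K$ is nonempty, or $K$ is a segment and coincides with its boundary $\partial K$. An \emph{outer normal} at $\zeta\in\partial K$ is a number $\nu$ such that $|\nu|=1$ and $\Real\bar\nu(z-\zeta)\le0$ for $z\in K$. We denote by $\mathcal A(K)$ the algebra of functions continuous on $K$ and analytic in $\Int K$, with the norm $\norm{g}_K=\max_K|g|$. By Mergelyan's theorem, polynomials are dense in $\mathcal A(K)$.

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$, and $\mathcal P_{-1}=\{0\}$. A rational function has \emph{type} $(m,n)$ if it equals $p/q$ with $p\in\mathcal P_m$ and $0\ne q\in\mathcal P_n$. For $f\in\mathcal A(K)$, we set
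\begin{equation*}
E_{mn}(f)=\inf\{\,\norm{f-r}_K:\ r\text{ has type }(m,n)\text{ and no poles in }K\,\}.
\end{equation*}

Points of interpolation are taken in $K$, only interior points may be repeated, and zeros are counted with multiplicities. We say that $r$ \emph{interpolates} $f$ at given points if $f-r$ vanishes at them. For any $m+n+1$ points, there exist $p\in\mathcal P_m$ and $0\ne q\in\mathcal P_n$ such that $fq-p$ vanishes at them. The quotient $p/q$ is uniquely determined and is called the \emph{multipoint Pad\'e approximant} of type $(m,n)$. An interpolant of this type, if it exists, coincides with $p/q$; but $p/q$ may fail to interpolate $f$ at common zeros of $p$ and $q$.

We use the Euclidean norm of vectors and the induced norm of matrices. The identity matrix is $\mathbf1$, and $W(A)=\{\langle Ay,y\rangle:\norm y=1\}$ is the numerical range. We call a class $\mathcal M$ of square complex matrices of all sizes \emph{admissible with constant} $c$ if
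\begin{enumerate}
\item[(a)] $W(A)\subseteq K$ for $A\in\mathcal M$, and every $z\in K$, regarded as a $1\times1$ matrix, belongs to $\mathcal M$;
\item[(b)] $\mathcal M$ is closed under limits, direct sums, and compressions $A\mapsto V^*AV$, where $V^*V=\mathbf1$;
\item[(c)] $\norm{u(A)}\le c\norm u_K$ for all $A\in\mathcal M$ and all polynomials $u$.
\end{enumerate}
The main example is the class of all $A$ with $W(A)\subseteq K$. For this class, (c) holds with $c=2$; this is the Crouzeix inequality, see~\cite{Jin} and~\cite[Theorem 3]{LS}. (The earlier value $c=1+\sqrt2$ from~\cite{CP} would change only our constants.) If $K$ is a segment, this class consists of normal matrices, and $c=1$. If $K$ is the disk $|z-z_0|\le\rho$, the class $\{A:\norm{A-z_0\mathbf1}\le\rho\}$ is admissible with $c=1$ by von Neumann's inequality.

If $A\in\mathcal M$, then every eigenvalue $\zeta\in\partial K$ is a simple root of the minimal polynomial of $A$. Indeed, otherwise $A$ has a compression $\left(\begin{smallmatrix}\zeta&a\\0&\zeta\end{smallmatrix}\right)$ with $a\ne0$, whose numerical range is a disk centered at $\zeta$. Hence for $g\in\mathcal A(K)$ we can set $g(A)=u(A)$, where the polynomial $u$ interpolates $g$ at the roots of the minimal polynomial. The map $g\mapsto g(A)$ is a continuous homomorphism, so (c) extends to $\mathcal A(K)$. On the matrices from $\mathcal M$ of a fixed size, the map $A\mapsto g(A)$ is continuous as a uniform limit of polynomial maps.

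\begin{theorem}\label{t:main}
Let $K$ be a compact convex set containing more than one point, $\mathcal M$ be an admissible class with constant $c$, and $f\in\mathcal A(K)$. Let $m\ge0$, $0\le n\le m+1$, $N=m+n+1$, and $\varepsilon>0$. Then there exist points $z_1,\dots,z_N\in K$ such that the corresponding multipoint Pad\'e approximant $r$ of type $(m,n)$ has no poles in $K$ and
\begin{align}
\norm{f-r}_K&\le(1+c)E_{mn}(f)+\varepsilon,\label{e:scalar}\\
\norm{f(A)-r(A)}&\le2c\,E_{mn}(f)+\varepsilon\qquad\text{for all }A\in\mathcal M.\label{e:matrix}
\end{align}
Moreover, the points can be chosen with the following property. If $\Int K\ne\varnothing$, they lie in $\Int K$ and $r$ interpolates $f$ at all of them. If $K$ is a segment, then for some $d\in\{0,\dots,n\}$ the function $r$ has type $(m-d,n-d)$ and interpolates $f$ at no fewer than $N-d$ of them.
\end{theorem}

We keep these assumptions and first prove three lemmas. Let $r_*=p_*/q_*$, where $p_*\in\mathcal P_m$, $q_*\in\mathcal P_n$, and $q_*$ has no zeros in $K$. With a pair $v=(p,q)\in\mathcal P_m\times\mathcal P_n$ we associate the polynomials
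\begin{equation*}
P=pq_*-qp_*\in\mathcal P_{N-1},\qquad Q=qq_*\in\mathcal P_N.
\end{equation*}
They depend linearly on $v$, and $p/q-r_*=P/Q$ if $q\ne0$. The inclusion $Q\in\mathcal P_N$ holds because $n\le m+1$.

\begin{lemma}\label{l:Ritz}
Let $A\in\mathcal M$ and the vectors $b,Ab,\dots,A^{N-1}b$ be linearly independent. Let the columns of $V$ be obtained from them by the Gram--Schmidt process, $B=V^*AV$, and $\beta=V^*b$. Then
\begin{equation}\label{e:exact}
\begin{aligned}
u(A)b&=Vu(B)\beta&&\text{for }u\in\mathcal P_{N-1},\\
V^*u(A)b&=u(B)\beta&&\text{for }u\in\mathcal P_N.
\end{aligned}
\end{equation}
If, in addition, $(fq-p)(B)\beta=0$, then
\begin{equation*}
\norm{P(A)b}\le c\,\norm{f-r_*}_K\,\norm{Q(A)b}.
\end{equation*}
\end{lemma}

\begin{proof}
Identities~\eqref{e:exact} are well known~\cite{Saad} and follow by induction. Namely, $b=V\beta$. If $A^jb=VB^j\beta$, then $V^*A^{j+1}b=B^{j+1}\beta$, and for $j+1<N$ we also have $A^{j+1}b=VV^*A^{j+1}b$.

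From the identity $P=(f-r_*)Q-q_*(fq-p)$ we obtain
\begin{equation*}
P(B)\beta=(f-r_*)(B)\,Q(B)\beta.
\end{equation*}
By~\eqref{e:exact}, $\norm{P(B)\beta}=\norm{P(A)b}$ and $\norm{Q(B)\beta}\le\norm{Q(A)b}$. Since $B\in\mathcal M$, the assertion follows from (c).
\end{proof}

The next lemma is a fixed point theorem with a linear constraint. The map $G$ in its proof is due to Nash~\cite{Nash}. Related statements are used in the theory of incomplete markets~\cite{HLM}.

\begin{lemma}\label{l:BU}
Let $X$ and $Y$ be real Euclidean spaces, $\dim X>\dim Y$, and $S$ be the unit sphere of $X$. Let $\Delta=\{\tau\in\mathbb R^k:\tau_i\ge0,\ \sum\tau_i=1\}$, and let linear maps $L_\tau:X\to Y$ depend continuously on $\tau\in\Delta$. Let $h_1,\dots,h_k:S\to\mathbb R$ be continuous and even. Then there exist $\tau\in\Delta$ and $v\in S$ such that
\begin{equation*}
L_\tau v=0,\qquad\max_ih_i(v)=\sum_i\tau_ih_i(v).
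\end{equation*}
\end{lemma}

\begin{proof}
We define a continuous map $G:\Delta\times S\to\Delta$, even in $v$, by
\begin{equation*}
G_i=\frac{\tau_i+g_i}{1+\sum_jg_j},\qquad
g_i=\max\Bigl\{0,\ h_i(v)-\sum_j\tau_jh_j(v)\Bigr\}.
\end{equation*}
For $w=(w_1,\dots,w_k)\in X^k$ with $\sum\norm{w_i}=1$, we set $\tau_i=\norm{w_i}$, $v=\sum w_i$, and
\begin{equation*}
F(w)=\bigl(L_\tau v,\ w_2-G_2v,\ \dots,\ w_k-G_kv\bigr)\in Y\times X^{k-1}.
\end{equation*}
Here $G_i=G_i(\tau,v/\norm v)$, and the product $G_iv$ is taken to be zero if $v=0$. Since $0\le G_i\le1$, the map $F$ is continuous. It is odd, and it acts from the unit sphere of a norm on $X^k$ into a space of dimension less than $\dim X^k$. By the Borsuk--Ulam theorem~\cite{Matousek}, $F(w)=0$ for some $w$.

For this $w$ we have $v\ne0$, since otherwise $w_2=\dots=w_k=0$ and $w_1=v=0$. As $\sum G_i=1$, the equality $w_i=G_iv$ holds for $i=1$ as well. Thus $\tau_i=G_i\norm v$ for all $i$. Summing, we get $\norm v=1$. Hence $\tau_i=G_i$, that is, $g_i=\tau_i\sum_jg_j$. There is an index $i$ with $\tau_i>0$ and $h_i(v)\le\sum_j\tau_jh_j(v)$. For this index $g_i=0$, and so all $g_j$ vanish.
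\end{proof}

The third lemma adds a point of interpolation at an arbitrarily small cost.

\begin{lemma}\label{l:add}
Let $\Int K\ne\varnothing$. Let $r$ have type $(k,l)$, where $0\le l\le k+1$, have no poles in $K$, and interpolate $f$ at $s$ points of $\Int K$. Then for any $\varepsilon'>0$ there exists $R$ of type $(k+1,l+1)$ without poles in $K$ that interpolates $f$ at $s+1$ points of $\Int K$ and satisfies
\begin{equation*}
\norm{f(A)-R(A)}\le\norm{f(A)-r(A)}+\varepsilon'\qquad\text{for all }A\in\mathcal M.
\end{equation*}
In particular, $\norm{f-R}_K\le\norm{f-r}_K+\varepsilon'$.
\end{lemma}

\begin{proof}
We may assume that $g=f-r$ is not identically zero. Fix $\zeta\in\partial K$ and an outer normal $\nu$ at $\zeta$. For $\delta\in(0,1)$, take $\zeta'\in\Int K$ with $|\zeta'-\zeta|\le\delta^2$ and set
\begin{equation*}
a=\zeta+\delta\nu,\qquad\varphi(z)=\frac{\zeta'-a}{z-a},\qquad R=r+g(\zeta')\varphi.
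\end{equation*}
Then $a\notin K$, and $R$ has type $(k+1,l+1)$ because $l\le k+1$.

Let $A\in\mathcal M$. Since $\Real\bar\nu\langle(A-\zeta\mathbf1)y,y\rangle\le0$, we have
\begin{equation*}
\norm{(A-a\mathbf1)y}^2\ge\norm{(A-\zeta\mathbf1)y}^2+\delta^2\norm y^2.
\end{equation*}
Hence $\norm{(A-\zeta'\mathbf1)y}\le(1+\delta)\norm{(A-a\mathbf1)y}$, which means that $\norm{\mathbf1-\varphi(A)}\le1+\delta$. In particular, $\norm\varphi_K\le3$. As $\delta\to0$, the function $\varphi$ tends to zero uniformly outside any neighborhood of $\zeta$. By the continuity of $g$, the function $\psi=(g-g(\zeta'))\varphi$ therefore tends to zero uniformly on $K$. The identity $f-R=(1-\varphi)g+\psi$ gives
\begin{equation*}
\norm{f(A)-R(A)}\le\norm{g(A)}+c\delta\norm g_K+c\norm\psi_K,
\end{equation*}
which is the required estimate for small $\delta$.

Finally, $f-R\to g$ locally uniformly in $\Int K$. By Hurwitz's theorem, for small $\delta$ the function $f-R$ has at least $s$ zeros in a fixed compact subset of $\Int K$. It also vanishes at $\zeta'$, which lies outside this subset for small $\delta$.
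\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We choose $r_*$ and a number $\lambda>\lambda_0:=c\norm{f-r_*}_K$ so that
\begin{equation}\label{e:lambda}
\norm{f-r_*}_K+\lambda<(1+c)E_{mn}(f)+\varepsilon,\qquad
\lambda_0+\lambda<2c\,E_{mn}(f)+\varepsilon.
\end{equation}
Let $X=\mathcal P_m\times\mathcal P_n$ with the Euclidean norm of the coefficients, and let $S$ be its unit sphere. For $A\in\mathcal M$ and a unit vector $b$, we set
\begin{equation*}
h_{A,b}(v)=\norm{P(A)b}^2-\lambda^2\norm{Q(A)b}^2,\qquad H(v)=\sup_{A,b}h_{A,b}(v).
\end{equation*}
We look for $v\in S$ that satisfies the interpolation conditions and the inequality $H(v)\le0$.

\emph{Step 1: the choice of a weight.}
Fix distinct points $\zeta_1,\dots,\zeta_N\in K$, taking them in $\Int K$ if $\Int K\ne\varnothing$. Let $A_0=\diag(\zeta_1,\dots,\zeta_N)$, $b_0=(1,\dots,1)^T$, and $\norm u_0=\norm{u(A_0)b_0}$. Then $\norm\cdot_0$ is a norm on $\mathcal P_{N-1}$.

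Let $\eta>0$. By (c), the quadratic forms $h_{A,b}$ make up a bounded subset of a finite-dimensional space. Hence there are finitely many of them, $h_i=h_{A_i,b_i}$, $i=1,\dots,k$, such that
\begin{equation}\label{e:net}
H(v)\le\max_ih_i(v)+\eta,\qquad v\in S.
\end{equation}
For $\tau\in\Delta$, we set
\begin{equation*}
\widehat A=A_0\oplus A_1\oplus\dots\oplus A_k,\qquad
\hat b_\tau=b_0\oplus\sqrt{\tau_1/\eta}\,b_1\oplus\dots\oplus\sqrt{\tau_k/\eta}\,b_k.
\end{equation*}
Then $\widehat A\in\mathcal M$, and for every polynomial $u$
\begin{equation}\label{e:sum}
\norm{u(\widehat A)\hat b_\tau}^2=\norm u_0^2+\frac1\eta\sum_{i=1}^k\tau_i\norm{u(A_i)b_i}^2.
\end{equation}
In particular, the vectors $\hat b_\tau,\dots,\widehat A^{N-1}\hat b_\tau$ are linearly independent. The corresponding $V_\tau$, $B_\tau$, and $\beta_\tau$ from Lemma~\ref{l:Ritz} depend continuously on $\tau$, and so does the linear map
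\begin{equation*}
L_\tau:X\to\mathbb C^N,\qquad L_\tau v=(fq-p)(B_\tau)\beta_\tau.
\end{equation*}
The real dimensions of $X$ and $\mathbb C^N$ are $2N+2$ and $2N$. Let $\tau$ and $v=(p,q)$ be given by Lemma~\ref{l:BU}. From~\eqref{e:sum} and Lemma~\ref{l:Ritz} we obtain
\begin{align*}
\frac1\eta\max_ih_i(v)+\norm P_0^2-\lambda^2\norm Q_0^2
&=\norm{P(\widehat A)\hat b_\tau}^2-\lambda^2\norm{Q(\widehat A)\hat b_\tau}^2\\
&\le-(\lambda^2-\lambda_0^2)\norm{Q(\widehat A)\hat b_\tau}^2.
\end{align*}
Together with~\eqref{e:net}, this yields
\begin{equation}\label{e:key}
\frac1\eta H(v)+(\lambda^2-\lambda_0^2)\norm{Q(\widehat A)\hat b_\tau}^2\le C,
\end{equation}
where $C=1+\lambda^2\max_S\norm Q_0^2$ does not depend on $\eta$.

\emph{Step 2: the passage to the limit.}
The eigenvalues of $B_\tau$ may merge on $\partial K$ as $\eta\to0$. We therefore write the interpolation conditions in a form that survives the limit. Let $B=B_\tau$, let $\Omega$ be the characteristic polynomial of $B$, and $y=q(B)\beta_\tau$. By~\eqref{e:exact} and~\eqref{e:sum}, the map $u\mapsto u(B)\beta_\tau$ from $\mathcal P_{N-1}$ to $\mathbb C^N$ has an inverse $T$, and $\norm{Tw}_0\le\norm w$. Since $\Omega(B)=0$, $L_\tau v=0$, and $p,q\in\mathcal P_{N-1}$, we have
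\begin{equation}\label{e:T}
TBw\equiv z\,Tw\pmod\Omega\quad(w\in\mathbb C^N),\qquad Ty=q,\qquad Tf(B)y=p.
\end{equation}

If $\Int K\ne\varnothing$, let $\delta_0>0$ be the distance from $\{\zeta_1,\dots,\zeta_N\}$ to $\partial K$. Then for any $\zeta\in\partial K$ and any outer normal $\nu$ at $\zeta$,
\begin{equation}\label{e:inside}
\Real\bar\nu\langle(\zeta\mathbf1-B)w,w\rangle\ge\delta_0\norm{Tw}_0^2,\qquad w\in\mathbb C^N.
\end{equation}
Indeed, let $u=Tw$. By~\eqref{e:exact}, the left-hand side equals $\Real\bar\nu\langle(\zeta\mathbf1-\widehat A)u(\widehat A)\hat b_\tau,u(\widehat A)\hat b_\tau\rangle$. The blocks $A_1,\dots,A_k$ give nonnegative contributions. The block $A_0$ gives $\sum_j\Real\bar\nu(\zeta-\zeta_j)\,|u(\zeta_j)|^2\ge\delta_0\norm u_0^2$.

We claim that there is a collection $v\in S$, $B\in\mathcal M$, $T$, $y$ that satisfies~\eqref{e:T} (with $\Omega$ the characteristic polynomial of $B$), satisfies~\eqref{e:inside} if $\Int K\ne\varnothing$, and has $H(v)\le0$. If $H(v)\le0$ for some $\eta$, there is nothing to prove. Otherwise, \eqref{e:key} shows that $0<H(v)\le C\eta$ and that $\norm{Q(\widehat A)\hat b_\tau}$ is bounded uniformly in $\eta$. By~\eqref{e:exact}, $y=q_*(B)^{-1}V_\tau^*Q(\widehat A)\hat b_\tau$, so
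\begin{equation*}
\norm y\le c\,\norm{1/q_*}_K\,\norm{Q(\widehat A)\hat b_\tau}
\end{equation*}
is bounded too. The $N\times N$ matrices $B$ and the maps $T$ are also bounded. We take a limit of $(v,B,T,y)$ along a sequence $\eta\to0$. Relations~\eqref{e:T} and~\eqref{e:inside} are preserved, since $f(B)$ and the remainder of division by the monic polynomial $\Omega$ vary continuously. For each pair $(A,b)$, the inequality $h_{A,b}(v)\le C\eta$ turns into $h_{A,b}(v)\le0$. This proves the claim, and we fix such a collection.

\emph{Step 3: the error.}
The inequality $H(v)\le0$ means that
\begin{equation}\label{e:PQ}
\norm{P(A)b}\le\lambda\norm{Q(A)b}\qquad\text{for all }A\in\mathcal M\text{ and all }b.
\end{equation}
In particular, $|P|\le\lambda|Q|$ on $K$. Hence $q\ne0$, since otherwise $P=pq_*=0$ and $v=0$. We set $r=p/q$. Then $|r-r_*|\le\lambda$ on $K$ outside a finite set, so $r$ has no poles in $K$.

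If $A\in\mathcal M$ and $q(A)$ is invertible, then $Q(A)$ is invertible, and~\eqref{e:PQ} gives
\begin{equation}\label{e:rr}
\norm{r(A)-r_*(A)}\le\lambda.
\end{equation}
For an arbitrary $A\in\mathcal M$, take $\zeta\in K$ with $q(\zeta)\ne0$. The matrices $(1-t)A+t\zeta\mathbf1$, $t\in[0,1]$, belong to $\mathcal M$ as compressions of $A\oplus\zeta\mathbf1$. The determinant of $q\bigl((1-t)A+t\zeta\mathbf1\bigr)$ is a polynomial in $t$ that does not vanish at $t=1$, so it is nonzero for small $t>0$. Letting $t\to0$, we obtain~\eqref{e:rr} for all $A\in\mathcal M$. Consequently,
\begin{equation}\label{e:errors}
\norm{f-r}_K\le\norm{f-r_*}_K+\lambda,\qquad\norm{f(A)-r(A)}\le\lambda_0+\lambda.
\end{equation}

\emph{Step 4: the points of interpolation.}
Let $\omega$ be the greatest common divisor of $q$ and $\Omega$, and $d=\deg\omega\le n$. We write $q=\omega\tilde q$ and $\Omega=\omega\widetilde\Omega$, where $\tilde q$ and $\widetilde\Omega$ are coprime. By~\eqref{e:T},
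\begin{equation}\label{e:cong}
Tu(B)y\equiv uq\pmod\Omega\qquad\text{for every polynomial }u.
\end{equation}
So $\widetilde\Omega$ divides every $u$ with $Tu(B)y=0$. In particular, it divides the minimal polynomial $\chi$ of $B$. Thus the $N-d$ zeros of $\widetilde\Omega$ lie in $K$, and those on $\partial K$ are simple.

If $\Int K\ne\varnothing$, then $\widetilde\Omega$ has no zeros on $\partial K$ at all. Indeed, let $\zeta\in\partial K$ and $\chi=(z-\zeta)\chi_1$; then $\chi_1(\zeta)\ne0$. The vector $w=\chi_1(B)y$ satisfies $Bw=\zeta w$, so $Tw=0$ by~\eqref{e:inside}. Hence $\widetilde\Omega$ divides $\chi_1$, and $\widetilde\Omega(\zeta)\ne0$.

Now let the polynomial $u$ interpolate $f$ at the zeros of $\chi$, so that $u(B)=f(B)$. By~\eqref{e:T} and~\eqref{e:cong}, $p\equiv uq\pmod\Omega$. Therefore $p=\omega\tilde p$ for a polynomial $\tilde p$, and $\widetilde\Omega$ divides $u\tilde q-\tilde p$. Since $\tilde q$ does not vanish at the zeros of $\widetilde\Omega$, the function $r=\tilde p/\tilde q$ of type $(m-d,n-d)$ interpolates $f$ at these $N-d$ points.

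If $K$ is a segment, we add any $d$ further distinct points and multiply $\tilde p$ and $\tilde q$ by the monic polynomial of degree $d$ that vanishes at them. This exhibits $r$ as the multipoint Pad\'e approximant of type $(m,n)$ for $N$ points. If $\Int K\ne\varnothing$, we apply Lemma~\ref{l:add} $d$ times with a sufficiently small $\varepsilon'$. In both cases, \eqref{e:scalar} and~\eqref{e:matrix} follow from~\eqref{e:errors} and the strict inequalities~\eqref{e:lambda}.
\end{proof}

\section{Corollaries}\label{s:cor}
In this section, $K$, $f$, $m$, $n$, $N$, and $\varepsilon$ are as in Theorem~\ref{t:main}. In particular, $K$ is convex and $n\le m+1$.

\begin{corollary}\label{c:W}
There exists a multipoint Pad\'e approximant $r$ of type $(m,n)$ without poles in $K$, having the interpolation properties stated in Theorem~\ref{t:main}, such that
\begin{equation*}
\norm{f-r}_K\le3E_{mn}(f)+\varepsilon,\qquad\norm{f(A)-r(A)}\le4E_{mn}(f)+\varepsilon
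\end{equation*}
whenever $W(A)\subseteq K$. If $K$ is a disk, $3$ can be replaced by $2$. If $K$ is a segment, both constants can be replaced by $2$.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{t:main} to the three classes listed before it. For a disk, we use~\eqref{e:scalar} with $c=1$ and $\varepsilon/2$, and then obtain the second estimate from the Crouzeix inequality.
\end{proof}

\begin{remark}
Thus any upper estimate of $E_{nn}(f)$ on a convex set carries over to interpolants. For instance, under the assumptions of the Gonchar--Stahl $\rho^2$ theorem (see~\cite[Section 3]{Tref26}), its rate of convergence is attained by multipoint Pad\'e approximants with suitable points in $K$, in the uniform norm and along the whole sequence of degrees.
\end{remark}

For a real matrix, an interpolant with real coefficients is preferable. Let $E^{\mathbb R}_{mn}(f)$ be defined in the same way as $E_{mn}(f)$, but with real coefficients only.

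\begin{corollary}\label{c:real}
Let $K$ be symmetric with respect to the real axis, $\Int K\ne\varnothing$, and $f(\bar z)=\overline{f(z)}$. Then there exists a function $r$ of type $(m,n)$ with real coefficients and without poles in $K$ that interpolates $f$ at $N$ points of $\Int K$ and satisfies $\norm{f-r}_K\le3E_{mn}(f)+\varepsilon$. In particular,
\begin{equation*}
E^{\mathbb R}_{mn}(f)\le3E_{mn}(f).
\end{equation*}
If $K$ is a disk, $3$ can be replaced by $2$ in both estimates.
\end{corollary}

\begin{proof}
We repeat the proof of~\eqref{e:scalar} with $c=2$, or with $c=1$ for a disk. The function $r_*$ is still complex. But now $X$ consists of pairs of real polynomials, the points $\zeta_j$ are real, and $H$ is the supremum over real $A\in\mathcal M$ and real $b$. Then $B_\tau$ and $\beta_\tau$ are real. So is $f(B_\tau)$, because $f$ is a uniform limit of real polynomials. Thus $L_\tau$ maps the $(N+1)$-dimensional space $X$ into $\mathbb R^N$, and Steps 1 and 2 give~\eqref{e:PQ} for real $A$ and $b$.

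In Step 3, for $z=s+it\in K$, we take $A=\left(\begin{smallmatrix}s&-t\\t&s\end{smallmatrix}\right)$ and $b=(1,0)^T$. This matrix is unitarily similar to $\diag(z,\bar z)$ and so belongs to $\mathcal M$. Inequality~\eqref{e:PQ} becomes
\begin{equation*}
|P(z)|^2+|P(\bar z)|^2\le\lambda^2\bigl(|Q(z)|^2+|Q(\bar z)|^2\bigr).
\end{equation*}
As before, $q\ne0$. If $q(z)\ne0$, then $q(\bar z)\ne0$, and $|r-r_*|\le\lambda$ at one of the points $z$ and $\bar z$. Since $|f-r|$ has the same value at both points, we conclude that $r$ has no poles in $K$ and $\norm{f-r}_K\le\norm{f-r_*}_K+\lambda$.

Step 4 is unchanged. In Lemma~\ref{l:add}, we take $\zeta=\max(K\cap\mathbb R)$, $\nu=1$, and a real $\zeta'$, which keeps the coefficients real.
\end{proof}

Models of reduced order are often built by interpolation of the transfer function, and one tries to choose the points so as to make the $H^\infty$-error small~\cite{FBG}. For systems with one input and one output, the restriction to interpolation costs at most a factor of $2$.

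\begin{corollary}
Let $\Phi$ be analytic for $\Real s>0$, continuous for $\Real s\ge0$ and at infinity, and $\Phi(\bar s)=\overline{\Phi(s)}$. Let $\mathcal R_n$ be the set of functions of type $(n,n)$ bounded for $\Real s>0$. Then there exists $r\in\mathcal R_n$ with real coefficients that interpolates $\Phi$ at $2n+1$ points of the open right half-plane and satisfies
\begin{equation*}
\sup_{\Real s>0}|\Phi(s)-r(s)|\le2\inf_{R\in\mathcal R_n}\,\sup_{\Real s>0}|\Phi(s)-R(s)|+\varepsilon.
\end{equation*}
\end{corollary}

\begin{proof}
The substitution $z=(s-1)/(s+1)$ preserves the type $(n,n)$ and real coefficients. It reduces the assertion to Corollary~\ref{c:real} for the unit disk.
\end{proof}

Although Theorem~\ref{t:main} gives no algorithm for finding the points, Lemma~\ref{l:Ritz} provides a test of de la Vall\'ee Poussin type.

\begin{corollary}\label{c:VP}
Let $x_0,\dots,x_N\in K$ be distinct and $a_0,\dots,a_N>0$. Let $r=p/q$ be the multipoint Pad\'e approximant of type $(m,n)$ for the zeros of
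\begin{equation*}
\Omega(z)=\sum_{i=0}^Na_i\prod_{j\ne i}(z-x_j),
\end{equation*}
where $fq-p$ vanishes at these zeros. If $q(x_i)\ne0$ for all $i$, then
\begin{equation*}
\min_i|f(x_i)-r(x_i)|\le3E_{mn}(f).
\end{equation*}
For a disk or a segment, $3$ can be replaced by $2$.
\end{corollary}

\begin{proof}
Let $\pi_i=\prod_{j\ne i}(x_i-x_j)$, $A=\diag(x_0,\dots,x_N)$, and let $b$ have the entries $a_i^{-1/2}|\pi_i|^{-1}$. For $u\in\mathcal P_{N-1}$,
\begin{equation*}
\langle u(A)b,\Omega(A)b\rangle=\sum_i\frac{u(x_i)}{\pi_i}=0,
\end{equation*}
since the sum is a divided difference of order $N$. In the notation of Lemma~\ref{l:Ritz}, $\Omega(B)\beta=V^*\Omega(A)b=0$. The vector $\beta$ is cyclic for $B$, so $\Omega$ is proportional to the minimal polynomial of $B$. Hence the zeros of $\Omega$ are legitimate points of interpolation, and $(fq-p)(B)=0$. By Lemma~\ref{l:Ritz}, $|P(x_i)|\le c\norm{f-r_*}_K|Q(x_i)|$ for some $i$. Then $|f(x_i)-r(x_i)|\le(1+c)\norm{f-r_*}_K$, and we take the infimum over $r_*$.
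\end{proof}

\begin{remark}
On a real segment, Corollary~\ref{c:VP} covers all interlacing points $x_0<z_1<x_1<\dots<z_N<x_N$: take $a_i=\pi_i^{-1}\prod_j(x_i-z_j)>0$. Suppose that $z_1,\dots,z_N$ divide $K$ into $N+1$ subintervals, $q$ has no zeros in $K$, and the maxima of $|f-r|$ over these subintervals differ by at most a factor $\theta$. Then $\norm{f-r}_K\le2\theta E_{mn}(f)$, whether $f$ is real or complex.
\end{remark}

\section{Sharpness of the estimate}\label{s:sharp}
For a given set $K$ and type $(m,n)$, let $C_{mn}(K)\in[1,\infty]$ be the smallest constant that can replace $1+c$ in~\eqref{e:scalar} for all $f$ and $\varepsilon$. The first two examples, together with Corollary~\ref{c:W}, show that
\begin{equation*}
C_{mn}([-1,1])=2\quad\text{if }n\le m+1,\qquad C_{mn}([-1,1])=\infty\quad\text{if }n\ge m+3.
\end{equation*}

\begin{example}
Let $K=[-1,1]$, $n=0$, and $f(x)=e^{iMx}$ with a large $M$. Then $E_{m0}(f)\le1$, and every interpolation polynomial $p$ has $\norm p_K\ge1$. Let $|p(x_0)|=\norm p_K$. Within the distance $2\pi/M$ of $x_0$ there is $x\in K$ with $f(x)=-p(x_0)/|p(x_0)|$. By Markov's inequality,
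\begin{equation*}
|f(x)-p(x)|\ge1+\Bigl(1-\frac{2\pi m^2}M\Bigr)\norm p_K\ge2-\frac{2\pi m^2}M.
\end{equation*}
Hence $C_{m0}([-1,1])=2$.

The same holds for the unit disk. Let $\psi$ map it conformally onto the ellipse centered at $0$ with the real semiaxis $\pi$ and the imaginary semiaxis $\delta$, and let $f(z)=\exp\bigl(i\psi(z^M)\bigr)$, $M\in\mathbb N$. Then $e^{-\delta}\le|f|\le e^\delta$, and $\arg f$ takes all values on each boundary arc of length $2\pi/M$. Bernstein's inequality gives $\norm{f-p}_K\ge e^{-\delta}(2-2\pi m/M)$ for large $M$, while $E_{m0}(f)\le e^\delta$.
\end{example}

\begin{example}
Let $K=[-1,1]$, $n\ge1$, and $f$ be real. The linearized interpolation conditions have real coefficients, so every multipoint Pad\'e approximant is real and its error is at least $E^{\mathbb R}_{mn}(f)$. Hence $C_{mn}([-1,1])\ge1/\gamma_{mn}$, where $\gamma_{mn}$ is the infimum of $E_{mn}(f)/E^{\mathbb R}_{mn}(f)$ over real continuous $f$ with $E^{\mathbb R}_{mn}(f)>0$. It is known that $\gamma_{mn}=1/2$ for $1\le n\le m+1$~\cite{Levin86}, $\gamma_{mn}=1/3$ for $n=m+2$~\cite{RV}, and $\gamma_{mn}=0$ for $n\ge m+3$~\cite{TG}. Thus Theorem~\ref{t:main}, with its constants, extends to no type with $n>m+1$.
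\end{example}

\begin{example}
No absolute constant serves for all compact sets. Let $K$ consist of the roots of unity of order $m+2$, $n=0$, and $f(z)=z^{m+1}$. Then $E_{m0}(f)\le1$. If $p\in\mathcal P_m$ interpolates $f$ at all points of $K$ except $\zeta$, then $f(z)-p(z)=(z^{m+2}-1)/(z-\zeta)$, and so $|f(\zeta)-p(\zeta)|=m+2$.
\end{example}

We do not know whether the constants $3$ and $4$ in Corollary~\ref{c:W} can be lowered for general convex sets, or whether $C_{m,m+2}(K)$ is finite.

\begin{thebibliography}{99}

\bibitem{BR}
B.~Beckermann and L.~Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal. \textbf{47} (2009), 3849--3883.

\bibitem{CP}
M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 649--655.

\bibitem{ET}
P.~Erd\H os and P.~Tur\'an, \emph{On interpolation. I}, Ann. of Math. (2) \textbf{38} (1937), 142--155.

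\bibitem{FKK}
M.~Ferus, V.~G. Kurbatov, and I.~V. Kurbatova, \emph{An estimate of approximation of an analytic function of a matrix by a rational function}, arXiv:2108.02036, 2021.

\bibitem{FBG}
G.~Flagg, C.~A. Beattie, and S.~Gugercin, \emph{Interpolatory $H_\infty$ model reduction}, Systems Control Lett. \textbf{62} (2013), 567--574.

\bibitem{GT-JAT}
M.~H. Gutknecht and L.~N. Trefethen, \emph{Nonuniqueness of best rational Chebyshev approximations on the unit disk}, J. Approx. Theory \textbf{39} (1983), 275--288.

\bibitem{GT-BAMS}
M.~H. Gutknecht and L.~N. Trefethen, \emph{Real and complex Chebyshev approximation on the unit disk and interval}, Bull. Amer. Math. Soc. (N.S.) \textbf{8} (1983), 455--458.

\bibitem{Higham}
N.~J. Higham, \emph{Functions of matrices: theory and computation}, SIAM, Philadelphia, PA, 2008.

\bibitem{HLM}
S.~Y. Husseini, J.-M. Lasry, and M.~J.~P. Magill, \emph{Existence of equilibrium with incomplete markets}, J. Math. Econom. \textbf{19} (1990), 39--67.

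\bibitem{Jawecki}
T.~Jawecki, \emph{On the restriction to unitarity for rational approximations to the exponential function}, arXiv:2410.06903, 2024.

\bibitem{Jin}
S.~Jin, \emph{The numerical range is a 2-spectral set}, Preprints.org, 2026, doi:10.20944/preprints202607.1919.v4.

\bibitem{KK}
V.~G. Kurbatov and I.~V. Kurbatova, \emph{An estimate of approximation of a matrix-valued function by an interpolation polynomial}, arXiv:1812.01358, 2018.

\bibitem{Levin69}
A.~L. Levin, \emph{The distribution of poles of rational functions of best approximation and related questions}, Math. USSR-Sb. \textbf{9} (1969), 267--274.

\bibitem{Levin86}
A.~L. Levin, \emph{On the degree of complex rational approximation to real functions}, Constr. Approx. \textbf{2} (1986), 213--219.

\bibitem{LS}
E.~Lorist and F.~L. Schwenninger, \emph{A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{Lub83}
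D.~S. Lubinsky, \emph{Divergence of complex rational approximations}, Pacific J. Math. \textbf{108} (1983), no.~1.

\bibitem{Lub18}
D.~S. Lubinsky, \emph{Exact interpolation, spurious poles, and uniform convergence of multipoint Pad\'e approximants}, Mat. Sb. \textbf{209} (2018), no.~3.

\bibitem{Mathias}
R.~Mathias, \emph{Approximation of matrix-valued functions}, SIAM J. Matrix Anal. Appl. \textbf{14} (1993), 1061--1063.

\bibitem{Matousek}
J.~Matou\v sek, \emph{Using the Borsuk--Ulam theorem}, Springer, Berlin, 2003.

\bibitem{Nash}
J.~Nash, \emph{Non-cooperative games}, Ann. of Math. (2) \textbf{54} (1951), 286--295.

\bibitem{RV}
A.~Ruttan and R.~S. Varga, \emph{A unified theory for real vs.\ complex rational Chebyshev approximation on an interval}, Trans. Amer. Math. Soc. \textbf{312} (1989), 681--697.

\bibitem{Saad}
Y.~Saad, \emph{Analysis of some Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal. \textbf{29} (1992), 209--228.

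\bibitem{ATAP}
L.~N. Trefethen, \emph{Approximation theory and approximation practice}, SIAM, Philadelphia, PA, 2013.

\bibitem{Tref26}
L.~N. Trefethen, \emph{The factor of 2 in rational approximation}, arXiv:2612.10706, 2026.

\bibitem{TG}
L.~N. Trefethen and M.~H. Gutknecht, \emph{Real vs.\ complex rational Chebyshev approximation on an interval}, Trans. Amer. Math. Soc. \textbf{280} (1983), 555--561.

\end{thebibliography}
\end{document}
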